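# Hölder Continuity of Minimal Points for Generic Smooth Data: A Transfer Principle

Claude

*Autonomous unpublished manuscript*

Criteria for Hölder continuity of minimal points assume that the rate of containment grows like a power. For semialgebraic data this follows from the containment property; for smooth data it does not. We prove a transfer principle which closes this gap generically. Fix a first-order formula over the real field involving a $C^\infty$ map on a cube. On an open, dense and prevalent set of maps, the set defined by the formula, when bounded, depends on the map in a locally Lipschitz way, from some $C^k$ norm to the Hausdorff distance. Hence a first-order property of all polynomial maps holds for generic smooth maps. We apply this to finite-dimensional parametric vector optimization problems given by such formulas, with nonempty, compact, uniformly bounded image sets and a solid semialgebraic ordering cone. For generic data and at every parameter, the containment property implies a power rate of containment, and semicontinuity of minimal points implies Hölder continuity. The exponents lie in a finite set of rationals which is locally constant in the data.

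*Keywords:* Minimal points, rate of containment, Hölder multivalued mappings, generic stability, semialgebraic sets, Kergin interpolation

## 1. Introduction

Let $M(u)=Min(\Gamma(u)|\mathcal K)$ be the set of minimal points of a set $\Gamma(u)$ depending on a parameter. Bednarczuk [2] proved that $M$ is upper Hölder at $u_0$ if $\Gamma$ is Hölder at $u_0$ and the rate of containment of $\Gamma(u_0)$ satisfies $\delta(\varepsilon)\ge c\varepsilon^p$. This is a vector counterpart of the conditioning assumptions of Attouch and Wets [1]. It leaves the question of when such growth occurs. Continuity with a rate around a point, rather than at it, is also set aside in [2].

For semialgebraic data there are good answers. Power growth comes from the Łojasiewicz inequality, and Lipschitz continuity at generic parameters from results of Ioffe [13] and of Daniilidis and Pang [6]. These results are indifferent to how the problem is formulated, because semialgebraic sets are stable under quantifiers.

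For smooth data the theory proceeds one class of problems at a time. Following Smale [19], de Melo [7] and Wan [20] described Pareto critical points and local Pareto optima of generic maps; see the survey [17]. Sard theorems for marginal functions, with applications to semi-infinite programming, are proved in [3]. Category arguments, as in [23], give generic continuity but no rate.

In this paper we treat all first-order constructions at once. Our main result, Theorem 4.2, says that a bounded set defined from a smooth map by any fixed formula is a locally Lipschitz function of the map, outside a closed and negligible set of maps. The formula may contain any number of alternating quantifiers. Thus it may describe global minimal points, semi-infinite constraints, equilibria, or several nested levels of vector optimization. It follows that first-order statements pass from polynomial data to generic smooth data (Corollary 4.3).

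The closest results known to us concern o-minimality. Grigoriev [10] showed in a preprint that a Baire-generic smooth function on a cube generates an o-minimal structure. In one variable, Le Gal [16] gave an explicit generic condition which also yields polynomial boundedness. These results describe the sets defined by one fixed function. Theorem 4.2 compares the sets defined by nearby functions, with a Lipschitz estimate, on an open set of full measure. O-minimality and polynomial boundedness follow from it (Corollary 4.4).

Several ideas in the proof are borrowed. We control colliding points by interpolation, as do Grigoriev and Yakovenko [11] and, with Kergin's interpolation, Gass and Stecconi [9]. Lemma 3.2 is a quantitative Sard lemma in the manner of Yomdin [22] and of Kurdyka, Orro and Simon [15]. Approximation by compact families with parameters of different orders of magnitude is used in [8] and [21].

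In Section 2 we introduce limits of min–max functions, and in Section 3 we prove that the sets they describe are generically Lipschitz stable. Section 4 extends this to all formulas. In Section 5 we obtain power rates of containment and Hölder continuity of $M$ at degenerate as well as regular parameters. In Section 6 we show that, without parameters and with an objective independent of the constraint data, the generic rate is at least quadratic.

Throughout, $I=[-1,1]$, $Q=I^n$ and $\mathcal F=C^\infty(Q,\mathbb R^N)$. We write $\|\cdot\|_k$ for the $C^k$ norm and $\mathcal P_k\subset\mathcal F$ for the polynomial maps of degree at most $k$. Polynomial maps are dense in $\mathcal F$ for each of these norms. The Hausdorff distance is $d_H$, with $d_H(\emptyset,\emptyset)=0$ and $d_H(\emptyset,A)=+\infty$ for $A\neq\emptyset$. The notation $a\asymp b$ means that $a/b$ stays between two positive constants as the argument decreases to $0$.

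## 2. Definable Sets and Min–Max Limits

**Definition 2.1 (Full set).** A set $\mathcal G\subset\mathcal F$ is **full** if there is $k$ such that $\mathcal G$ is open for $\|\cdot\|_k$ and, for every $F\in\mathcal F$, we have $F+P\in\mathcal G$ for Lebesgue almost every $P\in\mathcal P_k$.

By Fubini's theorem $k$ may be increased, so finite intersections of full sets are full. A full set is open and dense in the $C^\infty$ topology, and prevalent in the sense of [12]. Countable intersections of full sets are residual and prevalent.

**Definition 2.2 (Formula).** A **formula** is built from polynomial inequalities with real coefficients and from atoms "$x\in Q$ and $y=G(x)$", by finitely many Boolean connectives and quantifiers over $\mathbb R$. If it has $d$ free variables, it defines a set $\Sigma(G)\subset\mathbb R^d$ for each $G\in\mathcal F$. A **sentence** is a formula without free variables.

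Closures, suprema, distances, limits and derivatives can be expressed by formulas. If $G$ is a polynomial map, then $\Sigma(G)$ is semialgebraic by the Tarski–Seidenberg theorem. We use the following standard facts [4], [18].

- **(S1)** A nonempty semialgebraic set $S$ is a finite disjoint union of $C^\infty$ manifolds, and $\dim(\operatorname{cl}S\setminus S)<\dim S$. Its dimension equals its Hausdorff dimension.
- **(S2)** A semialgebraic multivalued mapping has a semialgebraic selection on its domain. Given finitely many semialgebraic families of functions of one variable, their common domain splits into points and open intervals on which all the functions are $C^1$, monotone and of constant sign. The number of pieces is bounded independently of the parameters.
- **(S3)** A semialgebraic function which is positive on $(0,\varepsilon_0)$ equals $c\varepsilon^p(1+o(1))$ as $\varepsilon\downarrow0$, with $c>0$ and $p$ rational. Only finitely many $p$ occur in a semialgebraic family.

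**Definition 2.3 (Min–max limit).** A **min–max family** is a function

$$V_T(y;G)=\mathsf m_1\cdots\mathsf m_p\,H_{T,G}(y,z),\qquad H_{T,G}(y,z)=\Theta\big(T,y,z,G(a_1),\dots,G(a_b)\big).$$

Here $y\in I^d$, the parameters $T$ range over $[1,\infty)$, each $\mathsf m_i$ is the minimum or the maximum over $z_i\in I$, $\Theta$ is a polynomial, and each $a_j=a_j(y,z)$ is an $n$-tuple of coordinates of $(y,z)$.

A function $v_S(y;G)$ is a **min–max limit**, with free parameters $S$, if there is a min–max family such that

$$v_S(y;G)=\lim_{T_1\to\infty}\cdots\lim_{T_r\to\infty}V_{(S,T)}(y;G).$$

Each limit, starting with the innermost, must exist uniformly in $y$, for every $G\in\mathcal F$ and all values of the remaining parameters.

**Lemma 2.4.** *Min–max families and min–max limits are stable under sums, change of sign, multiplication by a free parameter, maxima and minima of two functions, and maxima and minima over a coordinate of $y$. Min–max limits are also stable under passage to a limit, uniform in $y$, as a free parameter tends to infinity.*

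**Proof.** Consider families first, and give distinct names to their bound variables. Nonnegative factors, and summands not containing $z_i$, commute with $\mathsf m_i$. A change of sign exchanges minima and maxima. Moreover,

$$\max\{a,a'\}=\max_{t\in I}\tfrac12\big((1+t)a+(1-t)a'\big).$$

This proves the assertion for families. All the operations commute with uniform limits, so it also holds for min–max limits, once the bound parameters have distinct names. The last assertion is immediate from the definition. □

For compact $C\subset I^d$ put $\rho(y,C)=\min\{3,\inf_{x\in C}|x-y|_\infty\}$. Thus $\rho\le2$ if $C\ne\emptyset$, and $\rho=3$ if $C=\emptyset$. Compact sets $C_S(G)\subset I^d$ are called **approximable** if $\rho(y,C_S(G))$ is a min–max limit. For polynomial $G$ such sets form a semialgebraic family.

**Lemma 2.5.** *The following sets are approximable:*

(i) *the zero set of a nonnegative min–max limit;*

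(ii) *finite unions and intersections of approximable sets;*

(iii) *the closure of the union of approximable sets increasing in a free parameter, and the intersection of approximable sets decreasing in a free parameter;*

(iv) *$\operatorname{cl}(C\setminus C')$, for approximable $C$ and $C'$.*

**Proof.** Pointwise convergence of 1-Lipschitz functions on $I^d$ is uniform. For (i), note that

$$\rho(y,\{v=0\})=\lim_{S\to\infty}\min\Big\{3,\min_{x\in I^d}\big(|x-y|_\infty+Sv(x)\big)\Big\}.$$

For (ii), apply (i) to the minimum and to the sum of the functions $\rho$. In (iii) the functions $\rho$ converge to the function $\rho$ of the limit set; for intersections this uses compactness. For (iv), apply (iii) to the zero sets of $\rho(y,C)+\max\{0,1-S\rho(y,C')\}$, whose union is $C\setminus C'$. □

## 3. Lipschitz Continuity of Approximable Sets

We first show that the gradient of a nested min–max is determined by a bounded number of points. Below $\partial$ is Clarke's subdifferential [5].

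**Lemma 3.1.** *Let $H\in C^1(\mathbb R^q\times\mathbb R^p)$ and $W(w)=\mathsf m_1\cdots\mathsf m_pH(w,z)$. There is an integer $\nu$, depending only on $q$ and $p$, with the following property. For every $w$ and $\zeta\in\partial W(w)$ there are $z^1,\dots,z^\nu\in I^p$ and weights $\alpha_l\geq0$ with sum $1$ such that*

$$H(w,z^l)=W(w)\ \text{ for all } l,\qquad \zeta=\sum_l\alpha_l\nabla_wH(w,z^l), \tag{1}$$

$$\sum_{l:\ z_i^l=t}\alpha_l\,\partial_{z_i}H(w,z^l)=0\qquad\text{for all } i\le p \text{ and } t\in(-1,1). \tag{2}$$

**Proof.** We use induction on $p$; the case $p=0$ is trivial. After a change of sign we may assume that $W(w)=\max_{t\in I}W_1(w,t)$, where $W_1=\mathsf m_2\cdots\mathsf m_pH$ is locally Lipschitz on $\mathbb R^{q+1}$.

Let $W$ be differentiable at $w$, and let $t$ be a maximizer. If $|t|<1$, then for any direction $(a,a')$ and small $s>0$,

$$W_1(w,t)-W_1(w-sa,t-sa')\ \ge\ W(w)-W(w-sa).$$

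So Clarke's directional derivative of $W_1$ at $(w,t)$ in the direction $(a,a')$ is at least $\langle\nabla W(w),a\rangle$. This means that $(\nabla W(w),0)\in\partial W_1(w,t)$. If $|t|=1$, the same argument with $a'=0$ gives $(\nabla W(w),\beta)\in\partial W_1(w,t)$ for some $\beta$.

In both cases the induction hypothesis for $W_1$ gives (1) and (2) for $\zeta=\nabla W(w)$, with all first coordinates $z^l_1$ equal to $t$.

Conditions (1) and (2) pass to limits of $w$, of the points and of the weights. Indeed, the indices $l$ for which $z_i^l$ tends to a given $t\in(-1,1)$ eventually form a union of groups occurring in (2). The conditions are also preserved by convex combinations at a fixed $w$. Since $\partial W(w)$ is the convex hull of the limits of gradients, Carathéodory's theorem gives the result with $\nu(q,p)=(q+1)\,\nu(q+1,p-1)$. □

For the rest of this section fix approximable sets $C(G)\subset I^d$ without free parameters, and a min–max family $V_T$ whose iterated limit is $\rho(y,C(G))$. We may replace $V_T(y;G)$ by

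$$\max\Big\{0,\min\Big\{3,\min_{x\in I^d}\big(|x-y|_\infty+V_T(x;G)\big)\Big\}\Big\},$$

which is a min–max family with the same limit. So we assume that $0\le V_T\le3$ and that $V_T$ is 1-Lipschitz in $y\in I^d$ for the maximum norm. We may also assume $b\ge1$.

Let $\nu=\nu(d+1,p)$. A **configuration** is a point $c=(y,z^1,\dots,z^\nu)$ of the cube $\mathcal C=I^{d+p\nu}$. Its **nodes** are the points $a_j(y,z^l)\in Q$. List each of them twice, obtaining $x_0,\dots,x_k$ with $k=2b\nu-1$. The Kergin interpolant of $G$ at these points is

$$\Pi_cG(x)=\sum_{j=0}^k\int_{\Delta_j}D^jG\Big(x_0+\sum_{i=1}^jt_i(x_i-x_0)\Big)(x-x_0,\dots,x-x_{j-1})\,dt,$$

where $\Delta_j=\{t\in\mathbb R^j\mid t_i\ge0,\ \sum t_i\le1\}$.

By [14], $\Pi_c$ is a linear projection onto $\mathcal P_k$, and $\Pi_cG$ has the same value and first derivative as $G$ at each node, whether or not nodes coincide. Fix a basis $(e_j)$ of $\mathcal P_k$, and let $|\cdot|$ be the $\ell^1$ norm of the coordinates. The formula shows that $c\mapsto\Pi_cG$ is smooth and that, for a constant $\kappa$,

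$$|\Pi_cG|\le\kappa\|G\|_k,\qquad \|D_c\Pi_cG\|\le\kappa\|G\|_{k+1}. \tag{3}$$

Given $T,G,c$ and weights $\alpha$, define a linear functional on $\mathcal F$ by

$$\pi(h)=\sum_l\alpha_l\,\frac d{ds}\Big|_{s=0}H_{T,G+sh}(y,z^l).$$

It depends only on the values of $h$ at the nodes, so $\pi(h)=\pi(\Pi_ch)$.

Call the pair $(c,G)$ **$(T,L)$-critical** if there are weights $\alpha_l\geq 0$ with sum $1$ and a number $u\in[0,3]$ such that:

- **(C1)** $H_{T,G}(y,z^l)=u$ for all $l$;
- **(C2)** the vector $\xi=\sum_l\alpha_l\nabla_yH_{T,G}(y,z^l)$ has $\ell^1$ norm at most $1$;
- **(C3)** condition (2) holds for $H_{T,G}$;
- **(C4)** $|\pi(e_j)|\ge L$ for some $j$.

These conditions involve only the values and first derivatives of $G$ at the nodes. Hence $(c,G)$ is critical if and only if $(c,\Pi_cG)$ is.

Let $\mathcal B_{T,L}$ be the set of $(T,L)$-critical pairs in $\mathcal C\times\mathcal P_k$. These sets form a semialgebraic family. With $\operatorname{Limsup}$ denoting the Kuratowski upper limit, put

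$$\mathcal B=\operatorname*{Limsup}_{L\to\infty}\ \operatorname*{Limsup}_{T_1\to\infty}\cdots\operatorname*{Limsup}_{T_r\to\infty}\ \mathcal B_{T,L}.$$

This set is closed and semialgebraic. For $F\in\mathcal F$ define $\psi_F:\mathcal C\times\mathcal P_k\to\mathcal P_k$ by $\psi_F(c,R)=R-\Pi_cF$.

**Lemma 3.2.** *For every $F\in\mathcal F$ the set $\psi_F(\mathcal B)$ has Lebesgue measure zero in $\mathcal P_k$.*

**Proof.** In Steps 1 and 2 we assume that $F$ is a polynomial map, of arbitrary degree. Then

$$E_{T,L}=\psi_F(\mathcal B_{T,L})=\{P\in\mathcal P_k\mid (c,F+P)\text{ is }(T,L)\text{-critical for some }c\}$$

is a semialgebraic family. Fix a cube $\Omega\subset\mathcal P_k$.

*Step 1.* We show that

$$\operatorname{vol}(\Omega\cap E_{T,L})\le \gamma/L,\quad\text{with $\gamma$ independent of $T$ and $L$.} \tag{4}$$

It is enough to treat the part of $E_{T,L}$ on which (C4) holds with a given $j$. On this part choose $(c,\alpha,u)$ as a semialgebraic function of $(T,L,P)$, and restrict it to a line $t\mapsto P_0+te_j$.

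By (S2), the relevant set of $t$ consists of finitely many points and at most $\gamma_0$ open intervals, where $\gamma_0$ does not depend on $T,L,P_0$. On each interval $c$ and $u$ are $C^1$, the functions $u$ and $y_i$ are monotone, and the signs of $z_i^l-z_i^{l'}$ and $z_i^l\pm1$ are constant.

Differentiate (C1) in $t$, multiply by $\alpha_l$ and sum over $l$. This gives

$$u'=\langle\xi,y'\rangle+\sum_i\sum_l\alpha_l\,\partial_{z_i}H(y,z^l)\,(z_i^l)'+\pi(e_j).$$

The double sum vanishes. Indeed, coordinates equal to $\pm1$ do not move, coinciding coordinates have the same velocity, and (C3) applies to each interior group. Therefore $L\le|u'|+\sum_i|y_i'|$. Integrating, we see that each interval has length at most $(3+2d)/L$. Fubini's theorem gives (4).

*Step 2.* For any semialgebraic family $E_t\subset\mathcal P_k$ we claim that

$$\operatorname{vol}\big(\Omega\cap\operatorname*{Limsup}_{t\to\infty}E_t\big)\le\liminf_{t\to\infty}\operatorname{vol}(\Omega\cap E_t). \tag{5}$$

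By Fatou's lemma, the right-hand side bounds the measure of the set of $P\in\Omega$ which lie in $E_t$ for all large $t$.

Any other point $P$ of the upper limit lies outside $E_t$ for all large $t$, by semialgebraicity. It is therefore a limit of boundary points of sets $E_t$ with $t\to\infty$. Thus $(0,P)\in\operatorname{cl}S\setminus S$, where $S=\{(1/t,P')\mid t\geq1,\ P'\in\operatorname{bd}E_t\}$. Since $\dim S\le\dim\mathcal P_k$, such points $P$ form a null set by (S1). This proves (5).

By continuity of $\psi_F$, the set $\psi_F(\mathcal B)$ is contained in the iterated upper limit of the sets $E_{T,L}$. Each intermediate upper limit is a semialgebraic family. So (4) and repeated use of (5) prove the lemma for polynomial $F$.

*Step 3.* Split $\mathcal B$ into finitely many smooth manifolds $\mathcal B_i$. If $F$ is a polynomial map, then $\psi_F|\mathcal B_i$ is nowhere a submersion, since its image is null.

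By (3), the differential of $\psi_F|\mathcal B_i$ at a given point depends continuously on $F$ in the norm $\|\cdot\|_{k+1}$. Polynomial maps are dense, and failure of surjectivity is a closed condition. Hence $\psi_F|\mathcal B_i$ is nowhere a submersion for any $F\in\mathcal F$. By Sard's theorem its image is null. □

**Proposition 3.3.** *Let $C(G)\subset I^d$ be approximable, without free parameters. There are a full set $\mathcal G$ and an integer $k$ such that $G\mapsto\rho(\cdot,C(G))$ is locally Lipschitz on $\mathcal G$, from $\|\cdot\|_k$ to the uniform norm.*

**Proof.** Put

$$\mathcal G=\{F\in\mathcal F\mid (c,\Pi_cF)\notin\mathcal B\text{ for all }c\in\mathcal C\}.$$

For $P\in\mathcal P_k$ we have $F+P\notin\mathcal G$ exactly when $P\in\psi_F(\mathcal B)$. By Lemma 3.2 this is a null set of $P$.

Let $F\in\mathcal G$. For some $\eta>0$ the compact set

$$\mathcal N=\{(c,R)\in\mathcal C\times\mathcal P_k\mid |R-\Pi_cF|\le\eta\}$$

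misses $\mathcal B$. By (3), the ball $\mathcal U=\{G\mid\|G-F\|_k<\eta/\kappa\}$ lies in $\mathcal G$. So $\mathcal G$ is full.

A compact set which misses the upper limit of a family misses all its sufficiently late members. Hence there is $L$ with the following property: for all large $T_1$, for all large $T_2$ (depending on $T_1$), and so on up to $T_r$, the set $\mathcal N$ misses $\mathcal B_{T,L}$. For such $T$, no pair $(c,G)$ with $G\in\mathcal U$ is $(T,L)$-critical.

Fix such a $T$ and $G_0,G_1\in\mathcal U$, extended smoothly to $\mathbb R^n$. Put $h=G_1-G_0$ and $W(y,s)=V_T(y;G_0+sh)$. Let $(y,s)$ be an interior point of $I^d\times[0,1]$ at which $W$ is differentiable.

Lemma 3.1 provides a configuration $c$ and weights satisfying (C1) and (C3) for $G_0+sh$, with $\nabla_yW=\xi$ and $\partial_sW=\pi(h)$. Condition (C2) holds because $W$ is 1-Lipschitz in $y$. So (C4) fails, and

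$$|\partial_sW|=|\pi(\Pi_ch)|\le L|\Pi_ch|\le\kappa L\|h\|_k.$$

The function $W$ is Lipschitz and this bound holds almost everywhere. Therefore

$$|V_T(y;G_1)-V_T(y;G_0)|\le\kappa L\|G_1-G_0\|_k\qquad\text{for all }y\in I^d.$$

It remains to let $T_r,\dots,T_1$ tend to infinity, in this order. □

## 4. The Transfer Principle

Approximable sets are closed, while sets of minimal points often are not. Call sets $\Sigma(G)\subset I^d$ **decomposable** if, for all $G$ in some full set, they are given by one finite union of differences $C(G)\setminus C'(G)$ of approximable sets without free parameters.

**Proposition 4.1.** *Decomposable sets are stable under Boolean operations and coordinate projections.*

**Proof.** Stability under Boolean operations follows from Lemma 2.5(ii). For projections it is enough to consider $E=\operatorname{pr}(C\setminus C')$, where $C,C'\subset I^{d+1}$ are approximable and $\operatorname{pr}$ forgets the last coordinate. Let $D_S\subset I^d$ be the zero set of

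$$y\mapsto\min_{t\in I}\big[\rho((y,t),C)+\max\{0,\,1-S\rho((y,t),C')\}\big].$$

The sets $D_S$ are approximable, increase with $S$, and have union $E$. Define

$$Z_0=I^d,\qquad Y_j=\operatorname{cl}\bigcup_S(D_S\cap Z_j)=\operatorname{cl}(E\cap Z_j),\qquad Z_{j+1}=\bigcap_S\operatorname{cl}(Y_j\setminus D_S).$$

By Lemma 2.5 these sets are approximable, and $Z_{j+1}\subset Y_j\subset Z_j$. A point of $Y_j\setminus Z_{j+1}$ belongs to some $D_S$. Hence, for every $G$,

$$E\cap Z_j=(Y_j\setminus Z_{j+1})\cup(E\cap Z_{j+1}). \tag{6}$$

Let $G$ be a polynomial map, so that all these sets are semialgebraic, and suppose that $Y_j\ne\emptyset$. The set $Z_{j+1}$ is covered by $Y_j\setminus E$ and by the sets $Z_{j+1}\cap D_S$ with $S\in\mathbb N$. We have

$$Y_j\setminus E\subset\operatorname{cl}(E\cap Z_j)\setminus(E\cap Z_j),\qquad Z_{j+1}\cap D_S\subset\operatorname{cl}(Y_j\setminus D_S)\setminus(Y_j\setminus D_S).$$

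By (S1), each of these countably many sets has dimension less than $\dim Y_j$. Thus $\dim Z_{j+1}<\dim Z_j$ as long as $Z_j\neq\emptyset$, and so $Z_{d+1}(G)=\emptyset$ for every polynomial map $G$.

Now apply Proposition 3.3 to $Z_{d+1}$. On a full set the function $\rho(\cdot,Z_{d+1}(G))$ depends continuously on $G$, and it equals $3$ for polynomial $G$. By density, $Z_{d+1}(G)=\emptyset$ on the whole full set. There (6) gives

$$E=\bigcup_{j=0}^d(Y_j\setminus Z_{j+1}). \qquad\square$$

**Theorem 4.2.** *Let the sets $\Sigma(G)\subset\mathbb R^d$, $G\in\mathcal F$, be defined by a formula. There are a full set $\mathcal G\subset\mathcal F$ and an integer $k$ with the following property. If $F\in\mathcal G$ and $\Sigma(F)$ is bounded, then there are $L,\eta>0$ such that*

$$d_H\big(\Sigma(G_1),\Sigma(G_2)\big)\le L\|G_1-G_2\|_k$$

*for all $G_1,G_2\in\mathcal F$ with $\|G_i-F\|_k<\eta$.*

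**Proof.** Let $\tau(t)=t/(1+|t|)$, applied coordinatewise. We show by induction on the formula that $\tau(\Sigma(G))$ is decomposable.

Consider first a subset of a cube given by a semialgebraic condition on $(y,G(a))$, where $a$ is an $n$-tuple of coordinates of $y$. It is a Boolean combination of sets $\{\Theta(y,G(a))\ge0\}$ with $\Theta$ a polynomial. These are the zero sets of $\max\{0,-\Theta\}$, so the subset is decomposable. This covers polynomial inequalities.

The atom "$x\in Q$ and $y=G(x)$" is transformed by $\tau$ into

$$\exists w\in Q:\quad x'=\tau(w),\quad y'=\tau(G(w)),$$

which defines a projection of a set of the kind just considered. Connectives and quantifiers are handled by Proposition 4.1, with complements taken in the open cube.

By Lemma 2.5(ii) and (iv), $\operatorname{cl}\tau(\Sigma(G))$ coincides on a full set with an approximable set $C(G)$. Intersect this full set with the one given by Proposition 3.3.

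If $\rho(\cdot,C(G_1))$ and $\rho(\cdot,C(G_2))$ are at uniform distance less than $1$, then the two sets are both empty or both nonempty. That distance is then their Hausdorff distance in the maximum norm. Finally, if $\Sigma(F)$ is bounded, the sets $C(G)$ with $G$ near $F$ lie in a fixed compact subset of $(-1,1)^d$, and $\tau^{-1}$ is Lipschitz there. □

**Corollary 4.3 (Transfer principle).** *The truth value of a sentence is locally constant on a full subset of $\mathcal F$. A sentence which is true for all polynomial maps is true on a full set.*

**Proof.** Apply Theorem 4.2 to the set which is $\{0\}$ when the sentence is true and empty otherwise. The second assertion follows from the density of polynomial maps. □

**Corollary 4.4.** *For all $F$ in a residual and prevalent subset of $\mathcal F$, the real field expanded by the graph of $F$ is o-minimal and polynomially bounded.*

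**Proof.** For each of the countably many formulas with integer coefficients, consider two sentences, in which all parameters are universally quantified.

The first says that, if the formula is read as defining a subset of $\mathbb R$, membership in this subset is constant on small one-sided neighbourhoods of each point of $[-\infty,+\infty]$. The second says that, if the formula defines a positive increasing function $\theta$ on a half-line, then $\theta(2t)/\theta(t)$ is bounded for large $t$.

Both hold for polynomial maps. By Corollary 4.3 they all hold on a countable intersection of full sets. The first sentences give o-minimality, by compactness of $[-\infty,+\infty]$. Definable functions are then eventually monotone, so the second sentences give polynomial bounds. □

Rates of growth can be transferred exactly, and on a single full set.

**Proposition 4.5.** *Suppose that formulas define, for each $G\in\mathcal F$, a set $J(G)$ and functions $\theta_G(v,\cdot)$, $v\in J(G)$, each of which is finite, positive and nondecreasing on some interval $(0,\varepsilon_v)$. Then there are a full set $\mathcal G$ and finite sets $\mathcal E(G)$ of nonnegative rationals, locally constant on $\mathcal G$, such that for all $G\in\mathcal G$ and $v\in J(G)$,*

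$$\theta_G(v,\varepsilon)\asymp\varepsilon^p\quad\text{for some }p\in\mathcal E(G).$$

**Proof.** Consider the following sentence. For every $v\in J(G)$ the limit

$$\chi_v(t)=\lim_{\varepsilon\downarrow0}\frac{\theta_G(v,t\varepsilon)}{\theta_G(v,\varepsilon)}$$

exists and is positive for each $t\in(0,1]$, and there is $\varepsilon_0>0$ such that

$$\tfrac12\chi_v(t)\le\frac{\theta_G(v,t\varepsilon_0)}{\theta_G(v,\varepsilon_0)}\le2\chi_v(t)\qquad\text{for all }t\in(0,1].$$

By (S3) it is true for polynomial maps, hence on a full set. There $\chi_v$ is positive, nondecreasing and multiplicative. So $\chi_v(t)=t^{p_v}$ with $p_v\ge0$, and $\theta_G(v,\varepsilon)\asymp\varepsilon^{p_v}$.

Apply Theorem 4.2 to the bounded sets $R(G)=\{\chi_v(1/2)\mid v\in J(G)\}$, and intersect the two full sets. Take a $\|\cdot\|_k$-ball in the intersection on which $R$ is continuous for $d_H$.

Along a segment joining two polynomial maps in this ball, (S3) shows that all the sets $R(G)$ lie in one finite set of numbers $2^{-p}$ with $p$ rational. By continuity, $R$ is constant along the segment. So $R$ is the same finite set for all polynomial maps in the ball and, by density, for all maps in the ball. Put $\mathcal E(G)=\{p\mid 2^{-p}\in R(G)\}$. □

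**Remark 4.6.** The order $k$ in Theorem 4.2 cannot be chosen independently of the formula. For $n=N=1$ the zeros of the $j$-th derivative of $G$ are defined by a formula, and perturbations that are small in $\|\cdot\|_{j-1}$ can make them arbitrarily dense.

Uniform errors can nevertheless be handled for perturbations $h$ that stay bounded in a higher norm $\|\cdot\|_{k'}$. The interpolation inequality $\|h\|_k\le C\|h\|_0^{1-k/k'}\|h\|_{k'}^{k/k'}$ then turns Theorem 4.2 into a Hölder estimate in $\|h\|_0$, of order as close to $1$ as we wish.

## 5. Rate of Containment and Hölder Continuity of Minimal Points

From now on $\mathcal K\subset\mathbb R^m$ is a closed convex pointed semialgebraic cone with nonempty interior, and $B$ is the Euclidean unit ball. For a nonempty compact $A\subset\mathbb R^m$ put

$$Min(A|\mathcal K)=\{y\in A\mid (y-\mathcal K)\cap A=\{y\}\}.$$

By compactness, $A\subset Min(A|\mathcal K)+\mathcal K$. Following [2], define for $y\in A$ and $\varepsilon>0$

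$$\mu(y)=\sup\{r\ge0\mid y-y'+rB\subset\mathcal K\text{ for some }y'\in Min(A|\mathcal K)\},$$

$$\delta(\varepsilon)=\inf\{\mu(y)\mid y\in A,\ d(y,Min(A|\mathcal K))\ge\varepsilon\},$$

with $\inf\emptyset=+\infty$. The nondecreasing function $\delta$ is the **rate of containment** of $A$. The containment property $(CP)$ is equivalent to $\delta(\varepsilon)>0$ for all $\varepsilon>0$ [2, Section 3].

**Example 5.1.** Let $\mathcal K=\mathbb R^2_+$ and $A=f(I)$, where $f(x)=(x,e^{-1/x^2})$ and $f(0)=0$. The minimal points are the points $f(x)$ with $x\le0$. Property $(CP)$ holds, but $\delta(\varepsilon)\le e^{-1/\varepsilon^2}$ for $\varepsilon\le1$. Thus smoothness and $(CP)$ together do not give a power rate.

Let $U=I^\ell$, and let a formula define multivalued mappings $\Gamma_G:U\rightrightarrows\mathbb R^m$. Put $M_G(u)=Min(\Gamma_G(u)|\mathcal K)$. The upper and lower moduli of $M_G$ at $u_0$ are

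$$\omega^+(r)=\sup\{d(y,M_G(u_0))\mid y\in M_G(u),\ |u-u_0|\le r\},$$

$$\omega^-(r)=\sup\{d(y,M_G(u))\mid y\in M_G(u_0),\ |u-u_0|\le r\}.$$

We say that $M_G$ is upper Hausdorff semicontinuous at $u_0$ if $\omega^+(r)\to0$, and upper Hölder of order $q$ at $u_0$ if $\omega^+(r)=O(r^q)$. The lower notions are defined with $\omega^-$.

**Theorem 5.2.** *There are a full set $\mathcal G$, an integer $k$, and finite sets $\mathcal E(G)\ni1$ of nonnegative rationals, locally constant on $\mathcal G$, with the following properties. Let $G\in\mathcal G$ be such that $\Gamma_G$ has nonempty compact values and bounded graph.*

(i) *For every $u_0\in U$ such that $\Gamma_G(u_0)$ has $(CP)$, its rate of containment is either identically $+\infty$ or satisfies $\delta(\varepsilon)\asymp\varepsilon^p$ for some $p\in\mathcal E(G)$. In particular, there is $c=c(G,u_0)>0$ with*

$$\delta(\varepsilon)\ge c\,\varepsilon^{\max\mathcal E(G)}\qquad\text{for all }\varepsilon>0.$$

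(ii) *For every $u_0\in U$, each of $\omega^+$ and $\omega^-$ either vanishes near $0$ or is $\asymp r^q$ for some $q\in\mathcal E(G)$. Hence upper (lower) Hausdorff semicontinuity of $M_G$ at $u_0$ implies upper (lower) Hölder continuity at $u_0$, of order equal to the least positive element of $\mathcal E(G)$.*

(iii) *$M_G$ is Lipschitz around every point of an open dense subset of $U$.*

(iv) *The graph of $M_G$ and the set of parameters at which $(CP)$ fails are Lipschitz functions of the data on a neighbourhood of $G$, from $\|\cdot\|_k$ to $d_H$.*

**Proof.** Minimal points, $(CP)$, $\delta$ and $\omega^\pm$ are all defined by formulas. Apply Proposition 4.5 to each of $\delta$, $\omega^+$ and $\omega^-$. In each case let $J(G)$ be the set of $u_0$ for which the function is finite, positive and nondecreasing near $0$. Let $\mathcal E(G)$ be the union of $\{1\}$ and the three resulting sets. This gives the asymptotics in (i) and (ii). The inequality in (i) extends to all $\varepsilon$, because $\delta$ is nondecreasing and equals $+\infty$ beyond the diameter of $\Gamma_G(u_0)$.

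Next, a closed-valued semialgebraic multivalued mapping is strictly continuous outside a set of lower dimension [6]. For a bounded mapping this means that it is locally Lipschitz for $d_H$ there. Applied to $\operatorname{cl}M_G$, this shows that the following sentence is true for all polynomial maps: if $\Gamma_G$ has nonempty compact values and bounded graph, then every ball in $U$ contains a ball on which $M_G$ is Lipschitz. Corollary 4.3 gives (iii).

Assertion (iv) is Theorem 4.2. It remains to intersect the finitely many full sets obtained. □

Thus, for generic smooth data, the growth hypothesis of [2, Theorem 4.2] is equivalent to the purely qualitative property $(CP)$. This holds at all parameters simultaneously, including the degenerate ones which a small perturbation of the family cannot remove.

## 6. Vector Optimization Problems

Write $G=(f,g)$, where $f$ takes values in $\mathbb R^m$. Let the feasible set $A(g)\subset Q$ be defined by a formula involving only $g$, and consider the problem

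$$\mathcal K-\min f(x)\quad\text{subject to }x\in A(g). \tag{7}$$

The set $A(g)$ may be given by finitely many constraints or by semi-infinite constraints. It may also be the closure of the set of Nash equilibria, or of efficient solutions, of a lower-level problem, and these constructions may be nested finitely many times. If some coordinates of $Q$ are treated as parameters, Theorem 5.2 applies to the performance mapping. Without parameters the exponent can be identified, whatever the formula.

**Theorem 6.1.** *There are a full set $\mathcal G$ and an integer $k$ with the following properties. Let $(f,g)\in\mathcal G$, let $A(g)$ be nonempty and compact, and put $\Gamma=f(A(g))$.*

(i) *The set of minimal values and the set of solutions of (7) are Lipschitz functions of the data around $(f,g)$, from $\|\cdot\|_k$ to $d_H$.*

(ii) *The rate of containment of $\Gamma$ satisfies $\delta(\varepsilon)\ge c\varepsilon^2$ for some $c>0$ and all $\varepsilon>0$.*

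(iii) *There is $C$ such that, for every compact $\Gamma'\subset\mathbb R^m$ with $d_H(\Gamma',\Gamma)\le1$,*

$$d_H\big(Min(\Gamma'|\mathcal K),Min(\Gamma|\mathcal K)\big)\le C\,d_H(\Gamma',\Gamma)^{1/2}.$$

**Proof.** Assertion (i) is Theorem 4.2. We deduce (ii) and (iii) from it.

Let $\mathcal K^*$ be the dual cone, and put

$$\sigma(y)=\min\{\langle\lambda,y\rangle\mid\lambda\in\mathcal K^*,\ |\lambda|=1\}.$$

This function is 1-Lipschitz, positively homogeneous and superadditive. We have $\mathcal K=\{\sigma\ge0\}$ and $\operatorname{int}\mathcal K=\{\sigma>0\}$, and on $\mathcal K$ the function $\sigma$ is the cone containment function of [2]. Since every point of $\Gamma$ is dominated by a minimal point,

$$\mu(y)=\max_{a\in\Gamma}\sigma(y-a).$$

Fix $e$ with $\sigma(e)=1$, and $\lambda$ with $\langle\lambda,v\rangle\ge|v|$ for $v\in\mathcal K$. For small $|\theta|$ put

$$T_\theta y=y+\theta\langle\lambda,y\rangle e,\qquad M_\theta=Min(\Gamma|T_\theta^{-1}\mathcal K)=T_\theta^{-1}Min(T_\theta\Gamma|\mathcal K).$$

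Applying (i) to $(T_\theta f,g)$, we get

$$d_H(M_\theta,M_0)\le C_1|\theta|\qquad\text{for }|\theta|\le\theta_0. \tag{8}$$

We may assume that $\theta_0(|e|+\langle\lambda,e\rangle)<1$. Below, $0<\theta\le\theta_0$.

Let $y\in\Gamma$. Choose $y'\in M_{-\theta}$ such that $v=y-y'$ satisfies $v-\theta\langle\lambda,v\rangle e\in\mathcal K$. Applying $\lambda$ gives $\langle\lambda,v\rangle\ge0$. Hence $\sigma(v)\ge\theta\langle\lambda,v\rangle\ge0$, so $v\in\mathcal K$ and $\mu(y)\ge\theta|v|$. By (8),

$$d(y,M_0)\le\mu(y)/\theta+C_1\theta.$$

The function $\mu$ is bounded on $\Gamma$. Taking $\theta$ proportional to $\mu(y)^{1/2}$, or letting $\theta\to0$ if $\mu(y)=0$, we obtain

$$d(y,M_0)\le C_2\,\mu(y)^{1/2}. \tag{9}$$

This proves (ii).

For (iii) put $\eta=d_H(\Gamma',\Gamma)$, which we may assume positive. Let $y'\in Min(\Gamma'|\mathcal K)$, and let $y\in\Gamma$ be within $\eta$ of $y'$. Since $\sigma(y'-a')\le0$ for all $a'\in\Gamma'$, we have $\mu(y)\le2\eta$. So (9) gives $d(y',M_0)\le\eta+C_2(2\eta)^{1/2}$. This half of the argument is essentially that of [2].

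For the other half we claim that

$$\sigma(y-a)\le-\tfrac\theta2|y-a|\qquad\text{for }y\in M_\theta,\ a\in\Gamma. \tag{10}$$

Otherwise $v=y-a$ is nonzero and $v'=v+\frac\theta2|v|e\in\mathcal K$. Then

$$\langle\lambda,v\rangle\ge|v'|-\tfrac\theta2|v|\langle\lambda,e\rangle\ge\tfrac12|v|.$$

Hence $T_\theta v=v'+\theta(\langle\lambda,v\rangle-\frac12|v|)e\in\mathcal K$, which contradicts $y\in M_\theta$.

Given $y\in M_\theta$, choose $a'\in\Gamma'$ within $\eta$ of $y$. Then choose $y'\in Min(\Gamma'|\mathcal K)$ with $a'-y'\in\mathcal K$, and $a\in\Gamma$ within $\eta$ of $y'$. We have $\sigma(y-a)\ge-2\eta$, so (10) gives $|y-a|\le4\eta/\theta$. By (8), every point of $M_0$ is at distance at most $C_1\theta+4\eta/\theta+\eta$ from $Min(\Gamma'|\mathcal K)$. Take $\theta=\theta_0\eta^{1/2}$. □

**Example 6.2.** The exponents in (ii) and (iii) cannot be improved, for any $m\ge2$ and any $\mathcal K$ as above. Let $n=m$, let the feasible set be the closed unit ball, and let $f$ be any map sufficiently close to the identity in $\|\cdot\|_2$. These maps form an open set, which meets every full set. The image $\Gamma$ is a convex body with smooth boundary.

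By separation, the inner unit normal $\lambda_0$ at a minimal point $y_0$ lies in $\mathcal K^*$. For every $y\in\operatorname{bd}\Gamma$ it follows that

$$\mu(y)\le\langle\lambda_0,y-y_0\rangle\le C|y-y_0|^2,$$

with $C$ independent of $y_0$. The boundary is connected, and the points whose normal lies outside $\mathcal K^*$ form a nonempty open part of it. So for every small $\varepsilon$ there is $y\in\operatorname{bd}\Gamma$ at distance exactly $\varepsilon$ from $Min(\Gamma|\mathcal K)$. For this point $\mu(y)\le C\varepsilon^2$, and hence $\delta(\varepsilon)\le C\varepsilon^2$.

Now adjoin to $\Gamma$ the point $y-2C\varepsilon^2e$, where $\sigma(e)=1$. This moves $\Gamma$ by $O(\varepsilon^2)$. The new point is minimal in the enlarged set, and it lies at distance $\varepsilon-O(\varepsilon^2)$ from $Min(\Gamma|\mathcal K)$.

## References

[1] H. Attouch, R. Wets: Quantitative stability of variational systems II. A framework for nonlinear conditioning, SIAM J. Optimization 3 (1993) 359–381.

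[2] E. M. Bednarczuk: Upper Hölder continuity of minimal points, J. Convex Analysis 9 (2002) 327–338.

[3] L. Barbet, M. Dambrine, A. Daniilidis, L. Rifford: Sard theorems for Lipschitz functions and applications in optimization, Israel J. Math. 212 (2016) 757–790.

[4] J. Bochnak, M. Coste, M.-F. Roy: Real Algebraic Geometry, Springer, Berlin (1998).

[5] F. H. Clarke: Optimization and Nonsmooth Analysis, Wiley, New York (1983).

[6] A. Daniilidis, C. H. J. Pang: Continuity and differentiability of set-valued maps revisited in the light of tame geometry, J. London Math. Soc. 83 (2011) 637–658.

[7] W. de Melo: On the structure of the Pareto set of generic mappings, Bol. Soc. Brasil. Mat. 7 (1976) 121–126.

[8] A. Gabrielov, N. Vorobjov: Approximation of definable sets by compact families, and upper bounds on homotopy and homology, J. London Math. Soc. 80 (2009) 35–54.

[9] L. Gass, M. Stecconi: The number of critical points of a Gaussian field: finiteness of moments, arXiv:2305.17586 (2023).

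[10] A. Grigoriev: On o-minimality of extensions of $\mathbb R$ by restricted generic smooth functions, preprint, arXiv (2005).

[11] A. Grigoriev, S. Yakovenko: Topology of generic multijet preimages and blow-up via Newton interpolation, J. Differential Equations 150 (1998) 349–362.

[12] B. R. Hunt, T. Sauer, J. A. Yorke: Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, Bull. Amer. Math. Soc. 27 (1992) 217–238.

[13] A. D. Ioffe: A Sard theorem for tame set-valued mappings, J. Math. Anal. Appl. 335 (2007) 882–901.

[14] P. Kergin: A natural interpolation of $C^K$ functions, J. Approx. Theory 29 (1980) 278–293; C. A. Micchelli, P. Milman: A formula for Kergin interpolation in $\mathbb R^k$, ibid., 294–296.

[15] K. Kurdyka, P. Orro, S. Simon: Semialgebraic Sard theorem for generalized critical values, J. Differential Geometry 56 (2000) 67–92.

[16] O. Le Gal: A generic condition implying o-minimality for restricted $C^\infty$-functions, Ann. Fac. Sci. Toulouse Math. 19 (2010) 479–492.

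[17] A. Lovison, F. Pecci: Hierarchical stratification of Pareto sets, arXiv:1407.1755 (2014).

[18] L. van den Dries, C. Miller: Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.

[19] S. Smale: Global analysis and economics I. Pareto optimum and a generalization of Morse theory, in: Dynamical Systems, Academic Press, New York (1973) 531–544.

[20] Y. H. Wan: On the algebraic criteria for local Pareto optima II, Trans. Amer. Math. Soc. 245 (1978) 385–397.

[21] A. J. Wilkie: A theorem of the complement and some new o-minimal structures, Selecta Math. 5 (1999) 397–421.

[22] Y. Yomdin: The geometry of critical and near-critical values of differentiable mappings, Math. Ann. 264 (1983) 495–515.

[23] J. Yu: Essential weak efficient solution in multiobjective optimization problems, J. Math. Anal. Appl. 166 (1992) 230–235.
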